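# MINIMAX RISK IN THE SPEKTOR-LORD-WILLIS PROBLEM FOR EVERY SOBOLEV RADIUS, AND A TRANSITION CAUSED BY POSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size distribution of spheres is unfolded from linear sections over Sobolev-type classes of smoothness $a>0$ and radius $C$. We find the order of the minimax risk jointly in $C$ and in the size $n$ of the experiment. The power of $C$ depends on whether the unfolded function, or only the observed intensity, is required to be nonnegative. In the latter case we also find the exact asymptotic risk whenever $n\to\infty$ and $nC^2\to\infty$. In the former case the exact constant undergoes a transition at $C\asymp n^{a/3}$, and we compute it on both sides. For $n^{a/3}\ll C\ll n^{(2a+1)/4}$ the best affine estimator then loses exactly the factor $(\pi/2)^{2a/(2a+3)}$.

**Keywords:** Poisson inverse problem, minimax risk, exact constant, positivity, stereology.

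## 1. INTRODUCTION

In the Spektor-Lord-Willis (SLW) problem, the distribution of the radii of spheres hidden in an opaque medium is to be recovered from the chords that they cut on a linear probe. We use the formulation of [6, 12, 13]. Let $d\mu(x)=x\,dx$ and $d\lambda(y)=y\,dy$. The data are the points $y_i$ of a Poisson process on $[0,1]$ whose intensity with respect to $\lambda$ is $nKf$, where $n\ge1$ and
$$(Kf)(y)=2\int_y^1f\,d\mu .$$
The function $f\in L^2([0,1],\mu)$ is unknown. The following decomposition is taken from [6].

**Proposition 1.1.** *The operator $K:L^2(\mu)\to L^2(\lambda)$ has singular values $2/[\pi(2\nu+1)]$, $\nu\ge0$, right singular functions $\phi_\nu(x)=2\sin[(2\nu+1)\pi x^2/2]$ and left singular functions $2\cos[(2\nu+1)\pi y^2/2]$.*

For $f=\sum c_\nu\phi_\nu$ and $a,C>0$, put
$$|f|_a^2=\sum_{\nu\ge1}(2\nu+1)^{2a}c_\nu^2,\qquad \mathcal F_{a,C}=\{f:\ c_0=1,\ |f|_a\le C\},$$
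$$\mathcal G=\{f\in\mathcal F_{a,C}:Kf\ge0\},\qquad \mathcal G^+=\{f\in\mathcal F_{a,C}:f\ge0\}.$$
The class $\mathcal G$ contains all members of $\mathcal F_{a,C}$ for which the experiment is defined, and $\mathcal G^+$ those that describe a population of spheres. Let
$$R_n=\inf_{\hat f}\sup_{f\in\mathcal G}\mathbb E_f\|\hat f-f\|^2_{L^2(\mu)} .$$
Let $A_n$ be the same infimum restricted to affine estimators $\hat f=\Psi_0+\sum_i\Psi(y_i)$, with deterministic $\Psi_0\in L^2(\mu)$ and $\Psi:[0,1]\to L^2(\mu)$. All spectral and kernel estimators with deterministic tuning are affine. Define $R_n^+$ and $A_n^+$ likewise for $\mathcal G^+$. Throughout,
$$\gamma=\frac{2a}{2a+3}.$$

For fixed $C$ and $a>1/2$, Dudek and Szkutnik [6] obtained an upper bound of order $n^{-\gamma}$. The lower bounds in [6, 12] missed it by logarithmic factors, and Szkutnik [13] proved the matching bound $cn^{-\gamma}$, with an unspecified $c$ depending on $a$ and $C$. Later papers treat rates and adaptation for wavelet estimators [2] and kernel estimators [3] on other fixed classes. Exact constants on fixed ellipsoids go back to Pinsker [11]; see [7] for densities and [1] for Gaussian inverse problems. In those settings linear estimators are asymptotically minimax.

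Here the theorem of [13] is replaced by results that cover every $a>0$ and are uniform in $C$. For all $n,C\ge1$ we show that
$$R_n\asymp C^{\frac6{2a+3}+\frac{2\gamma}{2a+5}}\,n^{-\gamma},\qquad R_n^+\asymp C^{\frac6{2a+3}}\,n^{-\gamma}.$$
When $n\to\infty$ and $nC^2\to\infty$, a Pinsker-type formula is exact on $\mathcal G$, however $C$ varies. On $\mathcal G^+$ the corresponding formula is exact if and only if $C=o(n^{a/3})$. Beyond this threshold we find a smaller explicit constant, and a range of $C$ in which no affine estimator attains it.

## 2. THE RESULTS

In place of the Assouad lemma used in [13], we need the following form of the van Trees inequality (cf. [9]). It follows from integration by parts in $z_i$ and the Cauchy-Schwarz inequality.

**Lemma 2.1.** *Let $z\in\mathbb R^d$ have a density $q$ with $\sqrt q$ Lipschitz and compactly supported. Given $z$, observe a Poisson process on $[0,1]$ with intensity $G_z/\varepsilon$, where $G_z=G_0+\sum z_iH_i$ and the functions $G_0,H_i$ are bounded. Assume that, for $z\in\operatorname{supp}q$, $G_z$ is bounded away from zero on the supports of the $H_i$. Then, for any affine function $\psi$, any estimator $\hat\psi$ and any $i$,*
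$$\mathbb E(\hat\psi-\psi(z))^2\ge\frac{(\partial_i\psi)^2}{\varepsilon^{-1}\mathbb E\int H_i^2/G_z+\int(\partial_iq)^2/q}.$$

The noise level is governed by $M(f)=2\int Kf\,d\lambda$, which is $2/n$ times the expected number of observations. A least favourable function spends part of the radius $C$ on increasing $M$ and the rest on fast oscillations. Accordingly, set
$$\Lambda(C)=\max_{f\in\mathcal G}M(f)^\gamma\big(1-|f|_a^2/C^2\big)^{1-\gamma},$$
and let $\Lambda^+(C)$ be the maximum over $\mathcal G^+$. Lemma 2.5 below shows that $\Lambda(C)\asymp(1+C)^{2\gamma/(2a+5)}$, whereas $\Lambda^+(C)\uparrow1$ as $C\to\infty$. Finally, let
$$r_n=\frac{2a+3}{3}\left(\frac{\pi^2a}{8(a+3)(2a+3)}\right)^{\gamma}C^{6/(2a+3)}n^{-\gamma}.$$

**Theorem 2.2.** *Let $a>0$. For all $n\ge1$ and $C>0$, with constants depending only on $a$,*
$$R_n\asymp\min\{C^2,\ (1+C)^{2\gamma/(2a+5)}r_n\},\qquad R_n^+\asymp\min\{C^2,\ r_n\}.$$

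**Theorem 2.3.** *Fix $a>0$, and let $n\to\infty$ and $C=C_n$ satisfy $nC^2\to\infty$. Then*
$$R_n\sim A_n\sim\Lambda(C)\,r_n .$$

**Theorem 2.4.** *Fix $a>0$, and let $n\to\infty$ and $C=C_n$ satisfy $nC^2\to\infty$.*

*(a) If $Cn^{-a/3}\to0$, then $R_n^+\sim\Lambda^+(C)\,r_n$.*

*(b) If $Cn^{-a/3}\to\infty$, then $R_n^+\sim(2/\pi)^\gamma r_n$.*

*(c) If $Cn^{-a/3}$ has a finite positive limit, then*
$$(2/\pi)^\gamma<\liminf R_n^+/r_n\le\limsup R_n^+/r_n<1=\lim\Lambda^+(C).$$

*(d) If $Cn^{-(2a+1)/4}\to0$, then $A_n^+\sim\Lambda^+(C)\,r_n$. If $Cn^{-(2a+1)/4}\to\infty$, then $A_n^+\sim(2/\pi)^\gamma r_n$.*

*In particular, $A_n^+/R_n^+\to(\pi/2)^\gamma$ when $n^{a/3}\ll C\ll n^{(2a+1)/4}$.*

By Theorem 2.2, $C=o(n^{a/3})$ is exactly the range in which $R_n^+\to0$. In cases (b) and (c) the risk does not vanish, although $R_n^+/R_1^+\asymp n^{-\gamma}$ still holds. We do not identify the exact constant in (c), nor that of $A_n^+$ for $C\asymp n^{(2a+1)/4}$.

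In the proofs, $c$ and the constants in $\asymp$ depend only on $a$. Limits are taken as $n\to\infty$ and $nC^2\to\infty$. The symbols $O$ and $o$ are uniform over the class and over all indices, but may depend on fixed auxiliary parameters such as $\eta$ and $\delta$.

### 2.1. Change of variables

Identify $f$ with $F(u)=f(\sqrt u)$, and call $G(t)=\int_t^1F$ the *tail* of $F$. The points $Y_i=y_i^2$ form a Poisson process with Lebesgue intensity $G/\varepsilon$, where $\varepsilon=2/n$. From now on $\|\cdot\|$ is the norm of $L^2([0,1],du)$. This doubles all risks.

Let $\omega_\nu=(2\nu+1)\pi/2$, $e_\nu(u)=\sqrt2\sin\omega_\nu u$ and $\theta_\nu=\langle F,e_\nu\rangle$. Then $G$ has coefficients $\theta_\nu/\omega_\nu$ in the orthonormal basis $\sqrt2\cos\omega_\nu t$. The condition $|f|_a\le C$ becomes
$$\mathcal E(F):=\sum_{\nu\ge1}\omega_\nu^{2a}\theta_\nu^2\le L^2:=2(\pi/2)^{2a}C^2 .$$
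Moreover,
$$c_0(F)=\int_0^1F\sin\frac{\pi u}2\,du=\frac\pi2\int_0^1G\cos\frac{\pi t}2\,dt,\qquad M(F)=\int_0^1G=\int_0^1uF\,du. \tag{2.1}$$
With $\bar a=\lceil a\rceil$, Parseval's identity and Hölder's inequality give
$$\mathcal E(p)\le\|p\|^{2-2a/\bar a}\,\|p^{(\bar a)}\|^{2a/\bar a},\qquad p\in C_c^\infty(0,1). \tag{2.2}$$

Put $\kappa=a/[\pi(a+3)(2a+3)]$. For $Q,m>0$ define $W=W(Q,m)$ and $\Pi=\Pi(Q,m)$ by
$$QW^{-2a}=\kappa\varepsilon mW^3=(1-\gamma)\Pi . \tag{2.3}$$
Then $\Pi(Q,m)=2r_n\,m^\gamma(Q/L^2)^{1-\gamma}$. We shall use the integrals
$$\int_0^1\xi^{2+a}(1-\xi^a)\,d\xi=\pi\kappa,\quad \int_0^1\xi^2(1-\xi^a)\,d\xi=\frac{\pi\kappa}{1-\gamma},\quad \int_0^1\xi^2(1-\xi^a)^2d\xi=\frac{\pi\kappa\gamma}{1-\gamma}. \tag{2.4}$$

**Lemma 2.5.** *Let $N=(1+C)^{2/(2a+5)}$ and $N_+=(1+C)^{2/(2a+3)}$.*

*(a) On $\mathcal G$ one has $M\le cN$, $\|G\|_\infty\le cN^2$, $\|F\|^2\le cN^5$, and $\int_0^{1-\delta}G\le1/\delta$ for $0<\delta<1$.*

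*(b) On $\mathcal G^+$ one has $2/\pi\le M\le1$, $G(t)\le1/t$ and $\|G\|_\infty\le cN_+$.*

*(c) The maxima defining $\Lambda$ and $\Lambda^+$ are attained, $\Lambda(C)\asymp N^\gamma$, and $(8/\pi^2)^\gamma\le\Lambda^+(C)\uparrow1$ as $C\to\infty$. A maximizer $F_*$ has $L^2-\mathcal E(F_*)\asymp L^2$. It has $M(F_*)\asymp N$ for $\mathcal G$, and $M(F_*)\asymp1$ for $\mathcal G^+$.*

*Proof.* Since $G\ge0$, we have $|\theta_\nu|\le\sqrt2\,\omega_\nu M$. Splitting the series at $\omega_\nu=2x$, for any $x\ge1$, gives
$$\|G\|_\infty\le c(xM+Lx^{-a-1/2}),\qquad\|F\|^2\le c(x^3M^2+L^2x^{-2a}).$$
The last claim of (a) follows from (2.1) and $\cos(\pi t/2)\ge1-t$. With $x=N$ we therefore get $M\le1/\delta+c\delta(NM+N^2)$. The choice $\delta=1/(2cN)$ bounds $M$, and the rest of (a) follows. For (b), use $u\le\sin(\pi u/2)\le\pi u/2$, the monotonicity of $G$, and $x=N_+$.

Both classes are convex and compact in $L^2$, $M$ is continuous, and $\mathcal E$ is lower semicontinuous. Hence the maxima are attained. The function $\phi_0$ gives the value $(8/\pi^2)^\gamma$. Clearly $\Lambda^+$ is nondecreasing and at most 1. Fixed smooth functions $F\ge0$ supported in $(1-\delta,1)$ show that its limit is 1.

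Next fix a nonzero $U\ge0$ in $C_c^\infty(0,1)$ and take $G(t)=\beta s^{-2}U((1-t)/s)$, $0<s\le1$. The condition $c_0=1$ gives $\beta\asymp1$. Then $M\asymp1/s$, and $\mathcal E\le cs^{-2a-5}$ by (2.2). For large $C$ we can choose $s\asymp1/N$ with $\mathcal E\le L^2/2$. Thus $\Lambda\asymp N^\gamma$. The claims about $F_*$ follow from these bounds on the maxima and the upper bounds on $M$. ∎

Suppose that $Q\asymp L^2$, with $m\asymp N$ for $\mathcal G$ and $m\asymp1$ for $\mathcal G^+$. Then, respectively,
$$(W/N)^{2a+3}\asymp nN\min(1,C^2),\qquad (W/N_+)^{2a+3}\asymp n\min(1,C^2). \tag{2.5}$$
In both cases $W\to\infty$, and $\|G\|_\infty=o(Wm)$ uniformly over the class. For $m\asymp1$ we also have
$$\varepsilon W^3\asymp r_n\asymp(Cn^{-a/3})^{6/(2a+3)},\qquad \varepsilon W^2\asymp(Cn^{-(2a+1)/4})^{4/(2a+3)}. \tag{2.6}$$

### 2.2. A lower bound

We perturb a function $B$ by localized trigonometric blocks, a device known from regression [8, 10]. Here $B$ may concentrate as $n$ grows, and we keep track of how much room positivity requires.

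**Lemma 2.6.** *There are $\eta_0,c>0$, depending only on $a$, with the following property. Fix $0<\eta\le\eta_0$. Let $B=B_n\in\mathcal G$ have tail $G_B$, and let $J=J_n\subset[0,1]$ be an interval. Put $m=\int_JG_B$, $Q=L^2-\mathcal E(B)$ and $W=W(Q,m)$. Assume that $m>0$, $\liminf Q/L^2>0$ and*
$$\sup_JG_B+\int_J|B|=o(Wm),\qquad\varepsilon W|J|=o(m). \tag{2.7}$$
*Then $\liminf 2R_n/\Pi(Q,m)\ge1-c\eta$. The same holds for $R_n^+$ if, for large $n$, also $B\ge0$ and*
$$\varepsilon W^3G_B\le\eta^{4/3}B^2\quad\text{a.e. on }J. \tag{2.8}$$

*Proof. Step 1: blocks.* Let $T=\eta^{-3}$ and $\ell=\pi T/W$. Cut $J$ into intervals $I_j=[t_j,t_j+\ell]$ and a shorter remainder. Put $G_j=\min_{I_j}G_B$ and $m_j=\ell G_j$. Choose $\delta_n\to0$ with $\varepsilon W|J|=o(\delta_nm)$, and retain only the blocks with $G_j\ge\varepsilon W/\delta_n$. Summing over the retained blocks,
$$0\le m-\sum m_j\le\ell\sup_JG_B+\ell\int_J|B|+\varepsilon W|J|/\delta_n=o(m).$$
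Also $\max m_j=o(m)$.

*Step 2: perturbations.* Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, $\chi=1$ on $[\eta,1-\eta]$, and $|\chi^{(i)}|\le c\eta^{-i}$ for $i\le\bar a+1$. Put $\chi_j(t)=\chi((t-t_j)/\ell)$. For integers $k\in[\eta T,T)$ let $\xi_k=k/T$ and $w_k=W\xi_k=\pi k/\ell$. Define
$$e_{jk}(t)=\sqrt{2/\ell}\,\sin(w_k(t-t_j))\,1_{I_j}(t),$$
$$H_{jk}(t)=\sqrt{2/\ell}\;w_k^{-1}\chi_j(t)\,[\cos(w_k(t-t_j))-\beta_{jk}],\qquad p_{jk}=-H_{jk}'.$$
The $e_{jk}$ are orthonormal. We choose $\beta_{jk}$ so that $\int H_{jk}\cos(\pi t/2)\,dt=0$, that is, $c_0(p_{jk})=0$.

The function $\chi_j(t)\cos(\pi t/2)$ has total variation at most $c\cos(\pi t_j/2)$. By concavity of the cosine, its integral is at least $\ell\cos(\pi t_j/2)/c$. Integration by parts thus gives $|\beta_{jk}|\le c/k\le c\eta^2$. Since $(\eta\ell)^{-1}\le\eta w_k$, Leibniz's rule gives, for $0\le i\le\bar a$,
$$\|H_{jk}\|\le\frac{1+c\eta}{w_k},\quad\|p_{jk}^{(i)}\|\le(1+c\eta)w_k^i,\quad\|p_{jk}^{(i)}\|_\infty\le\frac{cw_k^i}{\sqrt\ell},\quad\langle p_{jk},e_{jk}\rangle\ge1-c\eta. \tag{2.9}$$
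The last bound uses that $p_{jk}=e_{jk}$ on $[t_j+\eta\ell,\,t_j+(1-\eta)\ell]$. By (2.2) and the disjointness of the blocks,
$$\mathcal E(p_{jk})\le(1+c\eta)w_k^{2a},\qquad\mathcal E\Big(\sum z_{jk}p_{jk}\Big)\le cTW^{2a}\sum z_{jk}^2. \tag{2.10}$$

*Step 3: variances.* Put
$$v_{jk}=(1-c_1\eta)\,\varepsilon G_jW^2\Big(\eta+\frac{\xi_k^{a-2}}{1-\xi_k^a}\Big)^{-1}.$$
Then $v_{jk}w_k^{2a}\le(1-c_1\eta)\varepsilon G_jW^{2a+2}\xi_k^{2+a}(1-\xi_k^a)$. The Riemann sums over the points $\xi_k$ approximate the integrals (2.4) within $c\eta$, and $TG_j=Wm_j/\pi$. Hence, by (2.3), for a suitable $c_1=c_1(a)$,
$$\sum v_{jk}w_k^{2a}\le Q,\qquad\sum v_{jk}\mathcal E(p_{jk})\le(1-3\eta)Q. \tag{2.11}$$
In the same way, the inequality $\xi^{-2}+\eta+\xi^{a-2}/(1-\xi^a)\le(1+\eta)/[\xi^2(1-\xi^a)]$ gives
$$\sum\Big(\frac1{\varepsilon G_jw_k^2}+\frac1{v_{jk}}\Big)^{-1}\ge(1-c\eta-o(1))\,\Pi. \tag{2.12}$$

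*Step 4: the prior.* Write $z_j=(z_{jk})_k$, $X_j=\sum_kz_{jk}p_{jk}$, $\sigma_j^2=\varepsilon W^3G_j$ and $\tau_j=\eta^{-2/3}\sigma_j/2$.

First let the $z_{jk}$ be independent $N(0,v_{jk})$, and let $\varphi_j$ be the density of $z_j$. As $v_{jk}\le\varepsilon G_jW^2/\eta$, (2.9) gives $\operatorname{Var}X_j(u)\le c\sigma_j^2/\eta$ and $\operatorname{Var}X_j'(u)\le cW^2\sigma_j^2/\eta$. Therefore
$$\mathbb E\|X_j\|_\infty^{30}\le30\int_{I_j}\mathbb E|X_j|^{29}|X_j'|\le c\eta^{-18}\sigma_j^{30}.$$
By Markov's inequality, $\mathbb P(\|X_j\|_\infty>\tau_j)\le c\eta^2\le\eta$.

Under the actual prior the vectors $z_j$ are independent, with densities
$$q_j=\frac{\zeta_j^2\varphi_j}{\int\zeta_j^2\varphi_j},\qquad\zeta_j=\min\{1,\ (2-\|X_j\|_\infty/\tau_j)_+\}.$$
The denominator is at least $1-\eta$, and $q_j$ is even. On its support $\|X_j\|_\infty\le2\tau_j$. The finitely many functions $\sin\pi kx$ are linearly independent on $[\eta,1-\eta]$, so on that support
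$$|z_j|^2=O(\ell\tau_j^2)=O(QW^{-2a}m_j/m). \tag{2.13}$$
Further, $|\partial_k\zeta_j|\le\|p_{jk}\|_\infty/\tau_j$, whence $v_{jk}|\partial_k\zeta_j|^2\le c\eta^{10/3}$. It follows that
$$\int\frac{(\partial_kq_j)^2}{q_j}\le\frac{(v_{jk}^{-1/2}+2\|\partial_k\zeta_j\|_\infty)^2}{1-\eta}\le\frac{1+c\eta}{v_{jk}}. \tag{2.14}$$

*Step 5: the constraints.* Let $X=\sum X_j$ and $F_z=B+X$. Then $c_0(F_z)=1$. The tail $G_z$ of $F_z$ equals $G_B$ outside the retained blocks, and on $I_j$
$$|G_z-G_B|\le2\ell\tau_j=O\big(\sqrt{\varepsilon WG_j}\big)=o(G_j). \tag{2.15}$$
So $G_z\ge0$ for large $n$. Under (2.8) we have $2\tau_j\le B$ on $I_j$, and then $F_z\ge0$ as well.

Write $\mathcal E(F_z)=\mathcal E(B)+2b^{\top}z+z^{\top}\Gamma z$. By (2.10), $\|\Gamma\|_{op}=O(W^{2a})$, and $|b|^2\le\mathcal E(B)\|\Gamma\|_{op}$. The $z_j$ are independent and centred, and $q_j\le\varphi_j/(1-\eta)$. Hence (2.11) gives $\mathbb E\,z^{\top}\Gamma z\le(1-2\eta)Q$. By (2.13), the centred variable $b^{\top}z$ has variance $o(Q^2)$. If $\Gamma_{ij}$ are the blocks of $\Gamma$, then
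$$\operatorname{Var}(z^{\top}\Gamma z)\le2\sum_{i,j}\|\Gamma_{ij}\|_{HS}^2\,\sup|z_i|^2\,\sup|z_j|^2=O(Q^2\max m_j/m)=o(Q^2),$$
because $\sum_j\|\Gamma_{ij}\|_{HS}^2\le T\|\Gamma\|_{op}^2$ for each $i$. By Chebyshev's inequality, $F_z$ belongs to the relevant class with prior probability tending to one.

*Step 6: the Bayes risk.* By (2.9) and (2.15),
$$\varepsilon^{-1}\int H_{jk}^2/G_z\le\frac{1+c\eta+o(1)}{\varepsilon G_jw_k^2}.$$
Apply Lemma 2.1 to $\psi(z)=\langle F_z,e_{jk}\rangle$ and the coordinate $z_{jk}$. Bessel's inequality, (2.9), (2.14) and (2.12) show that every estimator has Bayes risk at least $(1-c\eta-o(1))\Pi$.

All the $F_z$ lie in a ball about $B$ of squared radius $4\ell\sum\tau_j^2=O(\Pi)$. Projecting an estimator onto this ball does not increase its loss at any $F_z$, and makes that loss $O(\Pi)$. The $F_z$ outside the class then contribute only $o(\Pi)$ to the Bayes risk. ∎

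### 2.3. A spectral estimator

We use a smoothed version of Pinsker's weights [11]. Fix $\eta>0$. By (2.4), there is an even $h\in C_c^\infty(\mathbb R)$, equal to 1 on some interval $[-\xi_*,\xi_*]$, such that $(1-|\xi|^a)_+\le h(\xi)\le1$ and
$$\frac{\kappa\gamma}{1-\gamma}\le V:=\frac1\pi\int_0^\infty\xi^2h^2\,d\xi\le(1+\eta)\frac{\kappa\gamma}{1-\gamma}.$$
For $Q,m$ as in (2.5) and $W=W(Q,m)$, define
$$S(u,t)=\sum_{\nu\ge0}h(\omega_\nu/W)e_\nu(u)e_\nu(t),\qquad D=\partial_tS,\qquad\hat F(u)=\varepsilon\sum_iD(u,Y_i).$$
This estimator is affine, with mean $SF=\int S(\cdot,t)F(t)\,dt$. Its bias satisfies
$$\|SF-F\|^2\le W^{-2a}\sum_{\omega_\nu>\xi_*W}\omega_\nu^{2a}\theta_\nu^2. \tag{2.16}$$
For the noise $Z=\hat F-SF$, the cumulant of $Z(u)$ of order $i\ge2$ is $\varepsilon^{i-1}\int D(u,t)^iG(t)\,dt$.

For an even $\psi\in C_c^\infty(\mathbb R)$, Poisson summation gives
$$\sum_{\nu\ge0}\psi(\omega_\nu/W)\cos\omega_\nu x=W\sum_{j\in\mathbb Z}(-1)^j\check\psi(W(x+2j)),\qquad\check\psi(y)=\frac1{2\pi}\int\psi(\xi)e^{i\xi y}d\xi .$$
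The function $\check\psi$ and its derivative decrease rapidly, and $\operatorname{dist}(u\pm t,2\mathbb Z)\ge|u-t|$ on $[0,1]^2$. Taking $\psi=h$ and then $\psi=\xi^2h^2$, we obtain
$$W|S(u,t)|+|D(u,t)|=O\big(W^2(1+W|u-t|)^{-4}\big), \tag{2.17}$$
$$\int_0^1D(u,t)^2du=\sum_\nu h^2(\omega_\nu/W)\,\omega_\nu^2(1+\cos2\omega_\nu t)=W^3\Big[V+O\big((1+W\min(t,1-t))^{-2}\big)\Big]. \tag{2.18}$$
The final expression in (2.18), with $u$ in place of $t$, also holds for $\int_0^1D(u,t)^2dt$, since only the sign of the cosine changes. As $\|G\|_\infty=o(Wm)$, we get for $0<y\le1$
$$\varepsilon\int_0^yG(t)\int_0^1D(u,t)^2\,du\,dt\le(1+\eta)\frac{\gamma\Pi}m\int_0^yG+o(\Pi). \tag{2.19}$$
For $y=1$ the left side is $\mathbb E\|Z\|^2$.

**Lemma 2.7.** *One has $A_n\le(1+o(1))\Lambda(C)r_n$ and $A_n^+\le(1+o(1))\Lambda^+(C)r_n$.*

*Proof.* For either class take a maximizer $F_*$, and put $Q=L^2-\mathcal E(F_*)$ and $m=M(F_*)$. Then $\Pi$ equals $2\Lambda(C) r_n$ or $2\Lambda^+(C)r_n$. The class is convex, $M$ is linear, and $L^2-\mathcal E$ is concave. The first-order condition on the segment from $F_*$ to any member $F$ of the class therefore gives
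$$(1-\gamma)\frac{L^2-\mathcal E(F)}Q+\gamma\frac{M(F)}m\le1. \tag{2.20}$$

Choose $d=d_n$ so that $Wd\to\infty$ and $d\|G\|_\infty=o(m)$ uniformly over the class. For $F$ in the class put
$$F^\flat=\sum_\nu e^{-d^2(\omega_\nu^2-\omega_0^2)}\theta_\nu e_\nu .$$
Apart from the factor $e^{d^2\omega_0^2}\ge1$, this applies to $F$ the heat semigroup at time $d^2$, with a Dirichlet condition at 0 and a Neumann condition at 1. It applies to $G$ the heat operator $P$ with these conditions interchanged. Both operators preserve nonnegativity, so $F^\flat$ stays in the class.

Since $0\le P1\le1$ and $\int(1-P1)=2\sum\omega_\nu^{-2}(1-e^{-d^2\omega_\nu^2})\le cd$, we have
$$M(F^\flat)\ge\int G\,P1\ge M(F)-cd\|G\|_\infty=M(F)-o(m).$$
The frequencies above $\xi_*W$ contribute $o(L^2)$ to $\mathcal E(F^\flat)$. So the sum in (2.16) is at most $L^2-\mathcal E(F^\flat)+o(L^2)$. Now (2.3), (2.19), and (2.20) applied to $F^\flat$ give $\mathbb E\|\hat F-F\|^2\le(1+\eta+o(1))\Pi$. Let $\eta\to0$. ∎

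### 2.4. Proofs of the theorems

*Proof of Theorem 2.3.* Since $R_n\le A_n$, Lemma 2.7 leaves only the lower bound for $R_n$. Let $B$ be a maximizer for $\Lambda(C)$, and put
$$Q=L^2-\mathcal E(B),\qquad x=\big(W(Q,M(B))/N\big)^{1/2},\qquad J=[(1-x/N)_+,1].$$
By (2.5), $x\to\infty$ and $x^3\le c(nN)^{1/2}$. Lemma 2.5 gives $m=\int_JG_B\ge M(B)-N/x$. Thus $m\sim M(B)\asymp N$ and $W(Q,m)\sim x^2N$. It also gives
$$\sup_JG_B+\int_J|B|\le c\sqrt x\,N^2=o(Wm),\qquad\frac{\varepsilon W|J|}m\le\frac{cx^3}{nN}\to0 .$$
So Lemma 2.6 applies for every small $\eta$, and $\Pi(Q,m)\sim2\Lambda(C)r_n$. ∎

*Proof of Theorem 2.4.*

**Part (a).** The upper bound is in Lemma 2.7. For the lower bound fix a large $C_1$ and a small $\delta$. Let $F_*$ be a maximizer for $\Lambda^+(\min(C,C_1))$, and take
$$B=(1-\delta)F_*+2\delta\sin(\pi u/2),\qquad J=[\delta,1-\delta]. \tag{2.21}$$
Then $\mathcal E(B)\le\mathcal E(F_*)$ and $B\ge2\delta^2$ on $J$. By Lemma 2.5, $\int B=\|G_B\|_\infty$ is bounded in terms of $a$ and $C_1$. Hence, with $c'=c'(a,C_1)$,
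$$\Pi(Q,m)\ge2(1-c'\delta)\Lambda^+(\min(C,C_1))\,r_n\ge2(1-c'\delta)\Lambda^+(C_1)\Lambda^+(C)\,r_n. \tag{2.22}$$
By (2.6), $\varepsilon W^3\to0$. So (2.7) and (2.8) hold for every fixed $\eta$. Apply Lemma 2.6, and let $\eta\to0$, then $\delta\to0$, then $C_1\to\infty$.

**Lower bounds in (b) and (c).** Now $C\to\infty$. Fix $\delta<1/4$ and $U\in C_c^\infty(0,1)$ with $0\le U\le1$ and $U=1$ on $[\delta,1-\delta]$. For $0<s\le1$ take
$$B(u)=\beta s^{-2}U(u/s),\qquad J=[\delta s,(1-\delta)s],$$
where $\beta\asymp1$ is determined by $c_0(B)=1$. Then $\int B=\|G_B\|_\infty\le c/s$, $B\asymp s^{-2}$ on $J$, and $\mathcal E(B)=O(s^{-2a-3})$. Also $m\asymp1$, and $m$ differs by at most $c\delta$ from
$$\frac{\int_0^su\,du}{\int_0^s\sin(\pi u/2)\,du}=\frac2\pi\Big(\frac{\pi s/4}{\sin(\pi s/4)}\Big)^2\ge\frac2\pi\Big(1+\frac{s^2}5\Big).$$
Suppose that
$$s^{-2a-3}=o(C^2),\qquad sW\to\infty,\qquad c\,\varepsilon(sW)^3\le\eta^{4/3}\ \text{ for large }n. \tag{2.23}$$
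Then $Q\sim L^2$, and (2.7) and (2.8) hold, so Lemma 2.6 applies.

In case (b) take $s^{2a+3}=\min(1,C^{-2}\log n)$. Then $(sW)^{2a+3}\asymp n\min(C^2,\log n)$, and $\varepsilon(sW)^3\to0$ because $a>0$. Thus (2.23) holds for every $\eta$. Letting $\eta,\delta\to0$ gives $\liminf R_n^+/r_n\ge(2/\pi)^\gamma$.

In case (c) take the fixed value $s=\eta^{6/13}$. Then $\varepsilon(sW)^3\le cr_n\eta^{18/13}$, and $r_n$ is bounded. So (2.23) holds for all small $\eta$, independently of $\delta$. Letting $\delta\to0$ gives
$$\liminf R_n^+/r_n\ge(1-c\eta)\,(1+\eta^{12/13}/5)^\gamma\,(2/\pi)^\gamma .$$
For small $\eta$ this exceeds $(2/\pi)^\gamma$.

**Upper bound in (b), and the second claim of (d).** Use $\hat F$ with $Q=L^2$ and $m=2/\pi$, so that $\Pi=2(2/\pi)^\gamma r_n\to\infty$. Fix $\delta<1/4$. We keep $\hat F$ on $[0,\delta]$ and threshold it elsewhere.

By (2.1), $\int_0^{2\delta}G\le m/\cos\pi\delta$. Use (2.19) for $t\le2\delta$ and (2.17) for $t>2\delta$ to get
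$$\int_0^\delta\mathbb EZ^2\le\frac{(1+\eta)\gamma\Pi}{\cos\pi\delta}+o(\Pi). \tag{2.24}$$

For $u\ge\delta$ and $t\le\delta/2$ we have $|S(u,t)|=O(t)$, by (2.17) and $S(u,0)=0$. Using (2.17) also for $t>\delta/2$, we see that for all $t$
$$\int_\delta^1|S(u,t)|\,du=O(t),\qquad\sup_{u\ge\delta}|S(u,t)|=O(Wt).$$
Since $F\ge0$ and $\int tF\,dt\le1$, it follows that
$$\int_\delta^1|SF|=O(1),\qquad\int_\delta^1(SF)^2=O(W). \tag{2.25}$$
The same splitting, with $G(t)\le1/t$ and $\int G\le1$, gives uniformly in $u\ge\delta$
$$\mathbb EZ(u)^2=O(\Pi),\qquad\mathbb EZ(u)^4=3\big(\mathbb EZ(u)^2\big)^2+O(\Pi^2\varepsilon W). \tag{2.26}$$

Let $\tilde F=\hat F$ on $[0,\delta]$. By passing to subsequences, it suffices to treat two cases.

If $\varepsilon W^2\to\infty$, put $\tilde F=0$ on $(\delta,1]$. This estimator is affine. Since $W=o(\Pi)$, (2.25) gives
$$\mathbb E\int_\delta^1(\tilde F-SF)^2=o(\Pi). \tag{2.27}$$

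If $\varepsilon W^2$ is bounded, put $\tilde F=\operatorname{sign}(\hat F)(|\hat F|-\tau)_+$ on $(\delta,1]$, with $\tau=\Pi^{2/3}$. When $|Z|\le\tau$, this value lies between 0 and $SF$, and within $2\tau$ of $SF$. Soft thresholding is 1-Lipschitz, so in general
$$|\tilde F-SF|\le\min(|SF|,2\tau)+(|Z|-\tau)_+ .$$
By (2.25) and (2.26), the left side of (2.27) is $O(\tau+\Pi^2/\tau^2)=O(\Pi^{2/3})$. So (2.27) holds again.

Now expand $\mathbb E\|(SF-F)+(\tilde F-SF)\|^2$. By (2.16), $\|SF-F\|^2\le(1-\gamma)\Pi$. The cross term has mean zero on $[0,\delta]$, and it is $o(\Pi)$ on $(\delta,1]$ by (2.27). With (2.24),
$$\mathbb E\|\tilde F-F\|^2\le\Big(1-\gamma+\frac{(1+\eta)\gamma}{\cos\pi\delta}+o(1)\Big)\Pi .$$
Letting $\eta,\delta\to0$ completes (b). If $Cn^{-(2a+1)/4}\to\infty$, then (b) applies and $\varepsilon W^2\to\infty$ by (2.6). The estimator is then affine, which proves the second claim of (d).

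**Upper bound in (c).** Use $\hat F$ with $Q=L^2$ and $m=1$. Then $\Pi=2r_n\to\rho\in(0,\infty)$ and $\varepsilon W\to0$. Put $\Delta=1-M(F)\ge0$, and estimate $F$ by the positive part $\hat F_+$. As $F\ge0$, (2.16) and (2.19) give
$$\mathbb E\|\hat F_+-F\|^2\le(1+\eta-\gamma\Delta)\rho-\mathbb E\|\hat F_-\|^2+o(1). \tag{2.28}$$
We show that the negative part is substantial when $\Delta$ is small.

By (2.1), $\Delta=\int(\sin(\pi u/2)-u)F\,du$, and $\sin(\pi u/2)-u\ge u/5$ on $[0,3/4]$. Hence $\int_0^{3/4}uF\,du\le5\Delta$, and so
$$\int_{1/4}^{1/2}F\le20\Delta,\qquad G(3/4)\ge1-6\Delta .$$
Let $\Delta\le1/12$ and $u\in[1/4,1/2]$. By (2.17) and the remark after (2.18),
$$\mathbb EZ(u)^2\ge\frac\varepsilon2\int_0^{3/4}D(u,t)^2dt\ge\frac{\gamma\rho}2-o(1).$$
The bounds (2.26) hold here too, and give $\mathbb EZ^4\le4(\mathbb EZ^2)^2$ for large $n$. By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{1/2}/2$. Thus $\mathbb E|\hat F(u)|\ge\mathbb E|Z(u)|/2\ge\sqrt\rho/c$.

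Fix a nonzero $U\in C_c^\infty(1/4,1/2)$ with $0\le U\le1$. Its coefficients decrease rapidly, so $\|(SU-U)'\|_\infty\to0$. Therefore
$$\mathbb E\int U\hat F=\int UF+\int G\,(SU-U)'\le20\Delta+o(1).$$
Since $2\hat F_-=|\hat F|-\hat F$, we obtain $2\,\mathbb E\int U\hat F_-\ge\sqrt\rho/c-20\Delta-o(1)$.

So there is $\Delta_0=\Delta_0(a,\rho)>0$ such that $\Delta\le\Delta_0$ implies $\mathbb E\|\hat F_-\|^2\ge\rho/c$ for large $n$. Neither $\Delta_0$ nor $c$ depends on $\eta$. By (2.28),
$$\limsup R_n^+/r_n\le1+\eta-\min(\gamma\Delta_0,1/c),$$
which is less than 1 for small $\eta$.

**First claim of (d).** By Lemma 2.7 and part (a), it remains to prove the lower bound when $C\to\infty$. Take $B$ and $J$ from (2.21). Then $\mathcal E(B)=O(1)$, and $\varepsilon W^2\to0$ by (2.6). Thus (2.7) holds, and Steps 1–3 of the proof of Lemma 2.6 are available.

As in [5], we exploit the fact that the risk of an affine estimator is quadratic in $F$. This allows us to use one large perturbation at a time, and to protect its sign with a bump.

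Fix $U\ge0$ in $C_c^\infty(-1,2)$ with $U=1$ on $[0,1]$. Let $U_j(u)=c\ell^{-1/2}U((u-t_j)/\ell)$, with $c$ so large that $U_j\ge|p_{jk}|$. For large $n$ this function is supported in $(0,1)$, and (2.2) gives $\mathcal E(U_j)\le c\ell^{-2a}\le c\eta^{4a}w_k^{2a}$. Put $\alpha_k=(1-\delta)\sqrt Q\,w_k^{-a}$ and
$$F_{jk}^\pm=\big(1-\alpha_kc_0(U_j)\big)B+\alpha_k(U_j\pm p_{jk}).$$
We have $\alpha_k^2c_0(U_j)^2=O(\varepsilon W^3\ell)=O(\varepsilon W^2)=o(1)$. Hence $F_{jk}^\pm\ge(1-o(1))B\ge0$. Also $c_0(F_{jk}^\pm)=1$ and
$$\mathcal E(F_{jk}^\pm)^{1/2}\le O(1)+(1-\delta)(1+c\eta+c\eta^{2a})L .$$
So $F_{jk}^\pm\in\mathcal G^+$ if $\eta$ is small in terms of $\delta$ and $n$ is large.

Let the estimator $\Psi_0+\varepsilon\sum\Psi(Y_i)$ have finite maximal risk $\mathcal R$ over $\mathcal G^+$. Its risk at $F$ is
$$\Big\|\Psi_0+\int\Psi G\,dt-F\Big\|^2+\varepsilon\int\|\Psi\|^2G\,dt .$$
Averaging over the two signs gives, for every $j$ and $k$,
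$$\mathcal R\ge\alpha_k^2\Big\|\int\Psi H_{jk}\,dt-p_{jk}\Big\|^2+(1-o(1))\,\varepsilon\int\|\Psi\|^2G_B\,dt .$$
By (2.11), the weights $(1-\delta)^2v_{jk}/\alpha_k^2$ sum to at most one. Put $\Psi_{jk}(t)=\langle\Psi(t),e_{jk}\rangle$ and $x_{jk}=\int\Psi_{jk}H_{jk}$. Bounding the maximum of the first term by its weighted sum, and using Bessel's inequality, we get for large $n$
$$\mathcal R\ge(1-\delta)^2\sum_{j,k}\Big[v_{jk}\big(x_{jk}-\langle p_{jk},e_{jk}\rangle\big)^2+\varepsilon\int\Psi_{jk}^2G_B\Big].$$
By the Cauchy-Schwarz inequality and (2.9), $\int\Psi_{jk}^2G_B\ge(1-c\eta)G_jw_k^2x_{jk}^2$. Minimizing over each $x_{jk}$ and applying (2.12) gives
$$\mathcal R\ge(1-\delta)^2(1-c\eta-o(1))\,\Pi(Q,m).$$
Use (2.22), and let $\eta\to0$, then $\delta\to0$, then $C_1\to\infty$. ∎

*Proof of Theorem 2.2.* The constant estimator $\phi_0$ has risk at most $C^2$. Next, $\varepsilon\sum_ie_\nu'(Y_i)$ is unbiased for $\theta_\nu$, with variance at most $2\varepsilon\omega_\nu^2M$. Use these estimates for $\nu\ge1$ with $\omega_\nu\le W$, together with the known $\theta_0$. For any $W>0$ the risk is at most $L^2W^{-2a}+c\varepsilon W^3\sup M$. Optimizing $W$ and using Lemma 2.5 gives both upper bounds.

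Theorems 2.3 and 2.4 hold along arbitrary sequences. A subsequence argument therefore gives $n_0=n_0(a)\ge1$ such that $R_n\ge\Lambda(C)r_n/2$ and $R_n^+\ge r_n/2$ whenever $n\ge n_0$ and $nC^2\ge n_0$.

For general $n$ and $C$, put $n'=n_0\max(n,C^{-2})$. The experiment of size $n$ is a thinning of the one of size $n'$, so $R_n\ge R_{n'}$ and $R_n^+\ge R_{n'}^+$. Since $r_{n'}\asymp\min(r_n,C^2)$ and $\Lambda(C)\asymp N^\gamma\ge1$, both lower bounds follow. ∎

The perturbations in [6, 13] are sums of singular functions added to $\phi_0$. That suffices for the power of $n$, but the dependence on $C$ requires moving the centre. On $\mathcal G$, for large $C$, the least favourable intensity concentrates near 1, where the constraint $c_0=1$ hardly restricts it. This produces the extra power of $C$. On $\mathcal G^+$ one has $M\le1$, and $M$ is nearly 1 when the spheres are large. Once $r_n\to\infty$, however, positivity leaves room for the least favourable oscillations only near 0, where $M$ is nearly $2/\pi$. Affine estimators cannot profit from this as long as single large bumps remain admissible.

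## REFERENCES

[1] L. Cavalier, A.B. Tsybakov, *Sharp adaptation for inverse problems with random noise*, Probab. Theory Related Fields 123 (2002), 323–354.

[2] B. Ćmiel, *Poisson intensity estimation for the Spektor-Lord-Willis problem using a wavelet shrinkage approach*, J. Multivariate Anal. 112 (2012), 194–206.

[3] B. Ćmiel, Z. Szkutnik, J. Wojdyła, *Asymptotic confidence bands in the Spektor-Lord-Willis problem via kernel estimation of intensity derivative*, Electron. J. Stat. 12 (2018), 194–223.

[4] D.L. Donoho, I.M. Johnstone, *Minimax estimation via wavelet shrinkage*, Ann. Statist. 26 (1998), 879–921. (Source of the use of soft thresholding to outperform linear estimators, as in the proof of Theorem 2.4(b).)

[5] D.L. Donoho, R.C. Liu, B. MacGibbon, *Minimax risk over hyperrectangles, and implications*, Ann. Statist. 18 (1990), 1416–1437.

[6] A. Dudek, Z. Szkutnik, *Minimax unfolding of the spheres size distribution from linear sections*, Statist. Sinica 18 (2008), 1063–1080.

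[7] S.Yu. Efroimovich, M.S. Pinsker, *Estimation of square-integrable probability density of a random variable*, Problems Inform. Transmission 18 (1982), 175–189.

[8] L. Galtchouk, S. Pergamenshchikov, *Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression*, arXiv:1002.1537.

[9] R.D. Gill, B.Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér-Rao bound*, Bernoulli 1 (1995), 59–79.

[10] G.K. Golubev, M. Nussbaum, *A risk bound in Sobolev class regression*, Ann. Statist. 18 (1990), 758–778.

[11] M.S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Problems Inform. Transmission 16 (1980), 120–133.

[12] Z. Szkutnik, *Unfolding spheres size distribution from linear sections with B-splines and EMDS algorithm*, Opuscula Math. 27 (2007), 151–165.

[13] Z. Szkutnik, *A note on minimax rates of convergence in the Spektor-Lord-Willis problem*, Opuscula Math. 30 (2010), 203–207.
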